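# Lower Bounds for the Nonmonotone Wolfe Line Search on Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The trust region method of Mo, Yan and Liu falls back on a nonmonotone weak Wolfe line search with parameters $1/2<\theta<\sigma<1$ and no upper bound on the stepsize. We study this search along the negative gradient, on convex functions with an $L$-Lipschitz gradient and a minimizer at distance $R$ from the initial point. The worst case is taken over all admissible stepsizes. The monotone search is known to have error $O(LR^2/N)$ after $N$ steps. If the reference value is the larger of the last two function values, we prove that the worst-case error of the best iterate is $\Theta(LR^2/(\ln N)^{1+2/n})$ in each fixed dimension $n\ge2$, and $\Theta(LR^2/\ln N)$ over all dimensions. If three or more values are used, there is a function of three variables, with unbounded level sets, on which the error stays bounded away from zero. Hence no error bound in terms of $L$, $R$ and $N$ tends to zero, even for functions with bounded level sets. The example also applies to the adaptive reference value of Mo, Yan and Liu with parameters $\omega,\mu\ge2$. In two variables, the best value on every run tends to the minimum.

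**Key words:** unconstrained optimization, nonmonotone line search, Wolfe conditions, convex function, worst-case complexity

## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$
where $f$ is convex, has an $L$-Lipschitz gradient, and attains its minimum $f^*$ at a point $x^*$. We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $R=\|x_0-x^*\|$.

A nonmonotone method compares a trial value with a reference value $f_k^r\ge f_k$. Grippo et al. [2] took the maximum of the last $\omega+1$ function values. Dai and Zhang [3] chose the reference value adaptively, to reduce the influence of the memory $\omega$. Mo, Yan and Liu [1] used a variant of that choice in a trust region method. When the trial step is rejected, they perform a nonmonotone Wolfe search whose decrease parameter $\theta$ exceeds $1/2$. Assuming a bounded level set and bounded model matrices, they proved $\liminf\|g_k\|=0$. For convex $f$, this gives $\liminf f_k=f^*$.

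The requirement $\theta>1/2$ is unusual, and it suggests that more could be proved. With such a $\theta$, a monotone gradient step never increases the distance to $x^*$. No bounded level set is then needed, and the error after $N$ steps is $O(LR^2/N)$. We ask how much of this survives when the reference value has memory.

The positive results known to us rely on further bounds. Burachik et al. [4] proved convergence of monotone steepest descent on convex functions without bounded level sets, using bounded stepsizes. For the maximum rule, Dai [5] proved linear convergence under uniform convexity. Wang et al. [6] removed boundedness assumptions on the iterates of the spectral projected gradient method, and Hager et al. [7] obtained an $O(1/N)$ rate on bounded level sets. These analyses also use bounded stepsizes, which the Wolfe conditions do not provide.

On the negative side, a sequence along which the gradient of a convex function tends to zero need not be minimizing [8]. Bolte and Pauwels [9] showed that the iterates of steepest descent with exact line search can fail to converge on a smooth convex function, although in their example the values converge to the minimum. Asl and Overton [10] showed that Wolfe steps can fail on nonsmooth convex functions. We know of no earlier lower bound of the following kinds for a nonmonotone search.

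Our results concern gradient steps under the conditions of [1]. Firstly, for the maximum rule with $\omega=1$, the worst-case number of steps needed to reach an error below $\varepsilon$ is
$$\exp\Big(\Theta\big((LR^2/\varepsilon)^{n/(n+2)}\big)\Big)\tag{1.2}$$
in each fixed dimension $n\ge2$, and $\exp(\Theta(LR^2/\varepsilon))$ over all dimensions. Secondly, for $\omega\ge2$ the minimum value need not be approached at all when the level sets are unbounded, and three is the smallest dimension in which this happens. Both lower bounds apply to the adaptive rule with the parameters used in the experiments of [1].

Two ideas are borrowed. We build functions from prescribed values and gradients by smooth convex interpolation [11, 12]. The packing argument in Lemma 4.1 is modeled on the use of an outer sphere in Dudley's approximation of convex bodies [13].

Section 2 states the iteration. Section 3 gives the convergence theorem in the plane and the example in three variables. Section 4 proves Formula (1.2) and its dimension-free counterpart. Section 5 compares the reference values.

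## 2 Algorithm

Fix $1/2<\theta<\sigma<1$ and put $b_k=\alpha_k\|g_k\|^2$. For the step $x_{k+1}=x_k-\alpha_kg_k$, the line search conditions (2.6) and (2.7) of [1] read
$$f_{k+1}\le f_k^r-\theta b_k,\tag{2.1}$$
$$g_{k+1}^Tg_k\le\sigma\|g_k\|^2.\tag{2.2}$$
Let $f_k^{\max}=\max\{f_j:\max(0,k-\omega)\le j\le k\}$. We consider two rules.

**Rule $M_\omega$** (the maximum rule [2]). Take $f_k^r=f_k^{\max}$. Rule $M_0$ is monotone.

**Rule A** (the adaptive rule [1]). The parameters are positive integers $\omega,\mu,\upsilon$ and a number $\gamma_1\ge1$. Call $k$ a *record* if $f_k<f_j$ for all $j<k$; in particular, $0$ is a record. Let $f_k^{\min}$ be the value at the latest record, and let $f_k^c$ be the largest value from that record up to index $k$.

Start with $f_0^r=f_0$ and counters $l=p=0$. At iteration $k\ge1$, set $l=0$ if $k$ is a record, and increase $l$ by one otherwise. If now $l=\mu$, set $l=p=0$ and
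$$f_k^r=\begin{cases}f_k^c,&\text{if } f_k^{\max}-f_k^{\min}>\gamma_1(f_k^c-f_k^{\min}),\\ f_k^{\max},&\text{otherwise.}\end{cases}\tag{2.3}$$
If instead $l\ne\mu$, increase $p$ by one and set
$$f_k^r=\begin{cases}f_k^{\max},&\text{if } p>\upsilon\text{ and }f_{k-1}^r>f_k^{\max}>f_k,\\ f_{k-1}^r,&\text{otherwise.}\end{cases}\tag{2.4}$$

**Algorithm 2.1** (Gradient method with nonmonotone Wolfe search).

Step 0. Choose $x_0$ and one of the rules. Set $k=0$.

Step 1. If $g_k=0$, stop. Otherwise compute $f_k^r$.

Step 2. Choose any $\alpha_k>0$ for which $x_{k+1}=x_k-\alpha_kg_k$ satisfies Formulae (2.1) and (2.2).

Step 3. Increase $k$ by one and return to Step 1.

A *run* is a finite or infinite sequence $x_0,x_1,\dots$ that can be produced in this way.

**Remark 2.1** Let $n\ge2$, and let $\Omega=\{x:f(x)\le f_0\}$ be bounded. Every finite run under Rule A is then also a run of the trust region algorithm of [1], with search direction $-g_k$, a suitable initial radius and suitable matrices of norm one.

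To see this, let $\Pi_k$ be the orthogonal projection onto the span of $g_k$, and let $c_3<1$ be the contraction factor of [1]. Take
$$\Delta_k=c_3^k\Delta_0,\qquad B_k=(\|g_k\|/\Delta_k)\Pi_k+I-\Pi_k,$$
with $\Delta_0$ so large that $\Delta_k>\max\{\operatorname{diam}\Omega,\,2\|g_k\|\}$ throughout the run. The trial step $-B_k^{-1}g_k$ has length $\Delta_k$, zero residual, and predicted reduction $\Delta_k\|g_k\|/2\ge\|g_k\|^2$. Thus it satisfies conditions (2.1) and (2.2) of [1]. It leaves $\Omega$, so it is rejected and the line search is called.

## 3 Global convergence

The following assumptions are in force from now on.

**Assumption 3.1** The function $f$ is convex and differentiable, and $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$.

**Assumption 3.2** The function $f$ has a minimizer $x^*$.

After translation, we take $x^*=0$ and $f^*=0$. Put $R_k=\|x_k\|$.

**Lemma 3.1** On every run,
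$$\alpha_k\ge(1-\sigma)/L,\qquad f_k\le g_k^Tx_k\le\|g_k\|R_k,\tag{3.1}$$
$$R_{k+1}^2\le R_k^2+\alpha_k(b_k-2f_k).\tag{3.2}$$
Moreover, any step along $-g_k$ that increases $f$ has $g_{k+1}^Tg_k<0$, and hence satisfies Formula (2.2).

**Proof** Formula (2.2) gives
$$(1-\sigma)\|g_k\|^2\le(g_k-g_{k+1})^Tg_k\le L\alpha_k\|g_k\|^2.$$
Convexity gives $f_k\le g_k^Tx_k$, and Formula (3.2) follows by expanding $\|x_k-\alpha_kg_k\|^2$. The last statement follows from $f_k\ge f_{k+1}+\alpha_kg_{k+1}^Tg_k$. ∎

**Remark 3.1** Under Rule $M_0$ we have $b_k\le2(f_k-f_{k+1})$, so $R_{k+1}^2\le R_k^2-2\alpha_kf_{k+1}$. Summation gives the standard bound $f_N\le LR^2/(2(1-\sigma)N)$.

**Lemma 3.2** (i) A run under Rule $M_m$ is also a run under Rule $M_\omega$ if $m\le\omega$, and under Rule A if $m\le\min\{\omega,\mu\}$.

(ii) Under either rule, $f_k\le f_0$ for all $k$, and every infinite run satisfies $\limsup f_k^r\le\limsup f_k$.

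**Proof** (i) The first assertion is immediate. For the second, let $F_k$ be the reference value of Rule $M_m$. It is nonincreasing by Formula (2.1). Rule A selects one of $f_{k-1}^r$, $f_k^{\max}$ and $f_k^c$. We have $f_k^{\max}\ge F_k$. The value $f_k^c$ is selected only if the latest record has index at most $k-\mu$, and then $f_k^c\ge F_k$. By induction, $f_k^r\ge F_k$ for all $k$.

(ii) This is clear for Rule $M_\omega$. Under Rule A, Formula (2.3) gives $f_k^r\le f_k^{\max}$, because $\gamma_1\ge1$. Thus $f_k^r\le\max\{f_{k-1}^r,f_k^{\max}\}$ always holds. By Formula (2.1), the sequence $U_k=\max\{f_k^r,f_k^{\max}\}$ is nonincreasing, and $U_0=f_0$.

It suffices to show that $U_k=f_k^{\max}$ infinitely often. This holds if Formula (2.3) is used infinitely often. Otherwise there are infinitely many records, and eventually $p>\upsilon$. At each sufficiently late record we have $f_k^{\max}\ge f_{k-1}>f_k$, so Formula (2.4) gives $f_k^r\le f_k^{\max}$. ∎

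**Theorem 3.1** Suppose that Assumptions 3.1 and 3.2 hold and $n\le2$. Then every infinite run, under either rule, satisfies $\liminf f_k=f^*$.

**Proof** By adding an unused variable if necessary, assume $n=2$. On an infinite run all $f_k$ are positive. So, if the assertion fails, there is an $\varepsilon>0$ with $f_k\ge\varepsilon$ for all $k$. Put $F=\limsup f_k$.

Take a subsequence along which $f_{k+1}\to F$. By Lemma 3.2(ii) and Formula (2.1), $b_k\to0$ along it. By Formula (3.1), $g_k\to0$ and $R_k\to\infty$ along it. Let $v$ be a cluster point of $x_k/R_k$ on this subsequence. For every $x$,
$$\nabla f(x)^T(x_k-x)\le f_0-f(x).$$
Dividing by $R_k$ and passing to the limit gives $\nabla f(x)^Tv\le0$.

Use orthonormal coordinates with first axis $v$, and write $x_k=(z_k,w_k)$ and $g_k=(g_k',g_k'')$. Then $g_k'\le0$, so $z_k$ is nondecreasing and tends to $+\infty$. For large $k$,
$$\varepsilon\le g_k^Tx_k\le g_k''w_k.\tag{3.3}$$

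Suppose that $f_{k+1}>f_k$ for such a $k$. By Lemma 3.1, $g_{k+1}^Tg_k<0$. Since $g_{k+1}'g_k'\ge0$, we get $g_{k+1}''g_k''<0$, and Formula (3.3) gives $w_{k+1}w_k<0$. Therefore $\alpha_k|g_k''|>|w_k|$ and $b_k>\varepsilon$.

It follows that every sufficiently late increasing step ends at a value at most $F-\theta\varepsilon/2$. After one such step, all later values would be at most $F-\theta\varepsilon/2$, contrary to the definition of $F$. Hence $f_k$ is eventually nonincreasing and tends to $F$. Consequently $b_k\to0$. By Formula (3.2), $R_k$ is eventually nonincreasing, which is a contradiction. ∎

For the examples we use the following published result.

**Lemma 3.3** ([12, Theorem 2.4]; see [11] for finite sets) Let values $f(x)$ and vectors $g(x)$ be prescribed on an arbitrary set $E\subset\mathbb R^n$. Put $T_y(x)=f(y)+g(y)^T(x-y)$. Suppose that
$$f(x)-T_y(x)\ge\frac1{2L}\|g(x)-g(y)\|^2\qquad(x,y\in E).\tag{3.4}$$
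Then there is a convex function on $\mathbb R^n$, with an $L$-Lipschitz gradient, that has these values and gradients on $E$.

We call the left side of Formula (3.4) the *gap*.

**Remark 3.2** Given a finite run, let $K$ be a closed ball containing the run and the origin. Adding $\frac12\operatorname{dist}(x,K)^2$ to $f$ preserves the run, the minimizer and the minimum. It makes all level sets bounded and increases $L$ by at most one.

The next example moves back and forth across a widening convex region of a plane. After each crossing it briefly leaves the plane and climbs a wall. The climb renews the reference value at a summable cost. We first construct the planar part.

For integers $j\ge j_0\ge3$, put
$$t_j=\sqrt{\frac{2}{j-1/4}},\qquad w_j=(j+1)j(j-1)(j-2),\qquad S_j=w_j+w_{j+1}+1.$$
Let $h_j=t_jS_j+t_{j+1}$, $z_{j_0}=0$ and $z_{j+1}=z_j+h_j$. In $\mathbb R^3$, define
$$Y_j=(z_j,(-1)^jw_j,0),\qquad u_j=(-t_j,(-1)^j,0),\qquad Z_j=Y_j+u_j.$$
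These definitions give
$$Z_{j+1}=Y_j-S_ju_j,\qquad |u_i^Tu_j|\le2.\tag{3.5}$$

**Lemma 3.4** If $j_0$ is large enough, then for all distinct $i,j\ge j_0$,
$$u_j^T(Y_j-Y_i)\ge3,\qquad u_j^TY_j\ge j^4/10.\tag{3.6}$$

**Proof** Put $G_j=(j+1)j(j-1)$. Then $w_{j+1}-w_j=4G_j$ and $w_{j+1}+w_j=2jG_j$. Hence
$$t_jh_j-4G_j=\frac{G_j}{j-1/4}+O(1/j)=(1+o(1))j^2,$$
$$4G_j-t_{j+1}h_j=4G_j\Big(1-\frac{j}{\sqrt{(j-1/4)(j+3/4)}}\Big)+O(1/j)=(1+o(1))j^2.$$
Take $j_0$ so large that both quantities are at least $3$ for $j\ge j_0$. We have
$$u_j^T(Y_j-Y_i)\ge w_j-w_i+t_j(z_i-z_j).$$
For $i>j$, the right side is $\sum_{s=j}^{i-1}(t_jh_s-4G_s)$. For $i<j$, it is $\sum_{s=i}^{j-1}(4G_s-t_jh_s)$. Since $t_s$ decreases, every term is at least $3$.

Next, $h_s=(2\sqrt2+o(1))s^{7/2}$. Summation gives $t_jz_j\le(8/9+o(1))j^4$, where the error term tends to zero uniformly in $j\ge j_0$ as $j_0\to\infty$. Since $u_j^TY_j=w_j-t_jz_j$ and $w_j=(1+o(1))j^4$, the second inequality follows. ∎

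**Theorem 3.2** There is a function on $\mathbb R^3$ satisfying Assumptions 3.1 and 3.2 that has an infinite run under Rule $M_2$ with
$$f_k-f^*\ge1\quad\text{for all }k.$$
The same sequence is a run under Rule $M_\omega$ for every $\omega\ge2$, and under Rule A whenever $\omega,\mu\ge2$. Each finite initial part is a run on a convex function with bounded level sets, with the same minimizer and minimum, and with a gradient Lipschitz constant independent of the length of the part.

**Proof** Let
$$e=(0,0,1),\qquad r_j=1+1/j,\qquad \beta_j=20/j^4,\qquad H=\max\{53,\,2/(1-\theta)\},$$
and put $X_j=Y_j+r_je$. Throughout, $j_0$ is taken sufficiently large. Prescribe the following data.

| Point | Value | Gradient | Tangent function |
|---|---|---|---|
| $0$ | $0$ | $0$ | $0$ |
| $X_j$ | $Hr_j-1$ | $He$ | $He^Tx-1$ |
| $Y_j$ | $1$ | $\beta_ju_j$ | $1+\beta_ju_j^T(x-Y_j)$ |
| $Z_j$ | $1+2\beta_ju_j^Tu_j$ | $3\beta_j(u_j-r_je)$ | $1-\beta_ju_j^Tu_j+3\beta_ju_j^T(x-Y_j)-3\beta_jr_je^Tx$ |

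The gradients are uniformly bounded. We verify Formula (3.4), for some finite $L$, in four cases.

*Case 1: both points are among the $X_j$.* The gap and the gradient difference are zero.

*Case 2: exactly one point is among the $X_j$.* The tangent function at $X_j$ equals $-1$ at the other point. By Formula (3.6), the tangent function at the other point is at most $1$ at $X_j$. Both gaps are at least $1$.

*Case 3: one point is $0$ and the other is $Y_j$ or $Z_j$.* Since $\beta_ju_j^TY_j\ge2$, both gaps are at least $1$.

*Case 4: $y\in\{Y_j,Z_j\}$, $x\in\{Y_i,Z_i\}$ and $x\ne y$.* If $i=j$, the gap is $\beta_j\|u_j\|^2\ge\beta_j$. If $i\ne j$, Formulae (3.5) and (3.6) give $u_j^T(Y_j-x)\ge1$, and therefore
$$f(x)-T_y(x)\ge\beta_ju_j^T(Y_j-x)\ge\beta_j.$$
When $i>j/2$, we have $\beta_i\le16\beta_j$. The squared gradient difference is then $O(\beta_j^2)$, so the gap $\beta_j$ suffices. When $i\le j/2$, we have $u_j^Tx\le w_i+2\le j^4/16+2$. Hence $u_j^T(Y_j-x)\ge j^4/40$, and the gap is at least $1/2$.

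Lemma 3.3 now provides $f$. Its gradient vanishes at $0$, so $f^*=0$. Consider the sequence
$$X_{j_0},\ Y_{j_0},\ Z_{j_0+1},\ X_{j_0+1},\ Y_{j_0+1},\ Z_{j_0+2},\ \dots\tag{3.7}$$
By the table and Formula (3.5), every step is a positive multiple of the negative gradient. Under Rule $M_2$, the reference value is at least $f(X_j)$ at each of $X_j$, $Y_j$ and $Z_{j+1}$.

For the step $X_j\to Y_j$, we have $b_k=Hr_j$. Formula (2.1) follows from $(1-\theta)Hr_j\ge2$. The two gradients are orthogonal, so Formula (2.2) holds.

For the step $Y_j\to Z_{j+1}$, we have $b_k=\beta_jS_j\|u_j\|^2$, which tends to $40$. Thus $b_k\le50$. Since $f(Z_{j+1})\le2$ and $f(X_j)\ge52$, Formula (2.1) holds.

For the step $Z_{j+1}\to X_{j+1}$, we have
$$b_k=3\beta_{j+1}(\|u_{j+1}\|^2+r_{j+1}^2)=O(j^{-4}),\qquad f(X_j)-f(X_{j+1})=\frac{H}{j(j+1)}.$$
So Formula (2.1) holds again.

The last two steps increase $f$, and hence satisfy Formula (2.2) by Lemma 3.1. Thus (3.7) is a run, and all its values are at least $1$. The remaining assertions follow from Lemma 3.2(i) and Remark 3.2. ∎

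**Remark 3.3** The whole sequence (3.7) can also be produced by the trust region algorithm of [1], with $\omega,\mu\ge2$, a fixed initial radius and bounded matrices. Take
$$B_k=\alpha_k^{-1}\Pi_k+\frac{2L}{1-\sigma}(I-\Pi_k).$$
The step $-B_k^{-1}g_k=-\alpha_kg_k$ has zero residual and predicted reduction $b_k/2\ge\|g_k\|^2/\|B_k\|$. Its acceptance ratio is at least $2\theta>1$, so the radius may grow geometrically. The step lengths grow only polynomially, so they fit inside the trust region when $\Delta_0$ is large. Thus the consequence $\liminf f_k=f^*$ of [1, Theorem 3.1] fails if its bounded level set is replaced by the existence of a minimizer.

**Remark 3.4** The sequence (3.7) is also a run under Rule A with $\omega=1$, $\mu=3$ and $\upsilon\ge3$. Its last record is $k=1$. Formula (2.3) is used exactly at $k=4,7,\dots$, where both candidates are at least the latest value $f(X_j)$. At all other indices $p\le3$, and the reference value is kept. So Rule A can fail with a window for which the maximum rule converges, as the next section shows.

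## 4 Rate of convergence

For $\kappa>0$, let $N_n(\kappa)$ be the supremum of the integers $N$ for which there exist a function on $\mathbb R^n$ satisfying Assumptions 3.1 and 3.2, a run $x_0,\dots,x_N$ under Rule $M_1$, and a number $\varepsilon>0$, such that
$$LR^2\le\kappa\varepsilon,\qquad f_k\ge\varepsilon\quad(0\le k\le N).\tag{4.1}$$
The upper bound rests on a packing estimate.

**Lemma 4.1** Let $n\ge2$, and let $u_i,v_i$ be finite sequences of unit vectors in $\mathbb R^n$. Suppose that $\varphi_i=u_i^Tv_i>0$ and that $u_i^Tv_j\le\varphi_i/2$ for $j>i$. Then $\sum_i\varphi_i^{n/2}\le C_n$, where $C_n$ depends only on $n$.

**Proof** Finitely many sets $\{v:a^Tv\ge2/3\}$ with $\|a\|=1$ cover the unit sphere. So we may assume that all $v_i$ lie in one of them. Put $z_i=v_i/(a^Tv_i)-a$. Then $z_i\in a^\perp$ and $\|z_i\|\le2$. For $j>i$,
$$u_i^T(z_i-z_j)\ge\varphi_i-\tfrac34\varphi_i=\varphi_i/4.$$
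Projecting $u_i$ onto $a^\perp$ and normalizing, we obtain a unit vector $w_i\in a^\perp$ with $w_i^T(z_i-z_j)\ge\varphi_i/4$ for all $j>i$. For the last index, choose any unit vector in $a^\perp$.

The cap
$$\{z\in a^\perp:\ \|z-z_i\|\le1,\ \ w_i^T(z-z_i)>1-\varphi_i/4\}$$
misses the unit ball about every later $z_j$. Hence these caps are pairwise disjoint, and they lie in the ball of radius $3$. A cap of height $\varphi_i/4$ in an $(n-1)$-dimensional unit ball has volume at least a constant times $\varphi_i^{1+(n-2)/2}=\varphi_i^{n/2}$. Adding the volumes proves the lemma. ∎

**Lemma 4.2** Let a run under Rule $M_1$ satisfy Formula (4.1). Put $D=\max_{k\le N}R_k$ and $\Lambda=\kappa/(2\theta-1)$. Then
$$\ln(D/R)\le\Lambda.\tag{4.2}$$
If $n\ge2$, there is a constant $C_n'$ depending only on $n$ such that
$$\ln(D/R)\le C_n'\Lambda^{n/(n+2)}.\tag{4.3}$$

**Proof** Call step $k$ *outward* if $R_{k+1}>R_k$. By Formula (3.2), an outward step has $f_k<b_k/2$. By Formula (2.1), $f_k^r\ge f_k^r-f_{k+1}\ge\theta b_k$. Since $f_{k+1}^r=\max\{f_k,f_{k+1}\}$, we obtain
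$$f_k^r-f_{k+1}^r\ge(\theta-\tfrac12)b_k.$$
The reference values are nonincreasing, and $f_0\le LR^2/2$. Hence
$$\sum_{k\text{ outward}}b_k\le\Lambda\varepsilon.\tag{4.4}$$
Step $k$ has length $b_k/\|g_k\|\le R_kb_k/\varepsilon$. Thus $R_{k+1}\le R_k\exp(b_k/\varepsilon)$ on outward steps, which proves Formula (4.2).

For Formula (4.3), choose $K\le N$ with $R_K=D$, and put $m_k=\min_{k\le j\le K}R_j$. This sequence is nondecreasing, with $0<m_0\le R$ and $m_K=D$. Let $\mathcal S$ be the set of $k<K$ with $m_{k+1}>m_k$. For $k\in\mathcal S$,
$$R_k=m_k<m_{k+1}\le R_{k+1},$$
so step $k$ is outward.

Divide $\mathcal S$ into blocks $\mathcal S_i=\{k\in\mathcal S:2^i\le R_k<2^{i+1}\}$, $i\in\mathbb Z$. Each block consists of consecutive elements of $\mathcal S$. In a nonempty block, let $y_i$ be an iterate with the smallest gradient norm. Put
$$\Gamma_i=\sum_{k\in\mathcal S_i}b_k,\qquad u_i=\frac{\nabla f(y_i)}{\|\nabla f(y_i)\|},\qquad v_i=\frac{y_i}{\|y_i\|},\qquad\varphi_i=u_i^Tv_i>0.$$
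Over this block, $m_k$ starts above $\|y_i\|/2$ and increases by at most $\Gamma_i/\|\nabla f(y_i)\|$. Also, $f(y_i)\le\varphi_i\|\nabla f(y_i)\|\,\|y_i\|$. With $q=n/(n+2)$, the inequality $\ln(1+t)\le t^q/q$ gives
$$\ln\frac DR\le\sum_i\ln\Big(1+\frac{2\Gamma_i\varphi_i}{f(y_i)}\Big)\le\frac1q\sum_i\Big(\frac{2\Gamma_i\varphi_i}{f(y_i)}\Big)^q.\tag{4.5}$$

For integers $s\ge0$, let $\mathcal I_s$ be the set of $i$ with $2^s\varepsilon\le f(y_i)<2^{s+1}\varepsilon$. For $i,j\in\mathcal I_s$, convexity gives
$$\nabla f(y_i)^Ty_j\le\nabla f(y_i)^Ty_i+f(y_j)-f(y_i)\le2\nabla f(y_i)^Ty_i.$$
If also $j\ge i+3$, then $\|y_j\|\ge4\|y_i\|$, and so $u_i^Tv_j\le\varphi_i/2$. Applying Lemma 4.1 to each residue class modulo $3$ gives $\sum_{i\in\mathcal I_s}\varphi_i^{n/2}\le3C_n$.

Since $q/(1-q)=n/2$, Hölder's inequality and Formula (4.4) yield
$$\sum_{i\in\mathcal I_s}\Big(\frac{\Gamma_i\varphi_i}{f(y_i)}\Big)^q\le(2^{-s}\Lambda)^q(3C_n)^{1-q}.$$
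Summing over $s$ in Formula (4.5) proves Formula (4.3). ∎

For the lower bounds, we first describe the geometry that is needed. Let $P_0,\dots,P_J\in\mathbb R^n$ satisfy
$$\|P_0\|=1,\qquad \|P_{j+1}\|\ge8\|P_j\|,\qquad (P_j-P_{j+1})^TP_j>0\quad(j<J).$$
Put
$$a_j=\frac{P_j-P_{j+1}}{(P_j-P_{j+1})^TP_j},\qquad\tau_j=a_j^T(P_j-P_{j+1}).$$
Note that $a_j^TP_j=1$. We call the sequence a *$T$-chain of length $J$* if, for all $j<J$,
$$\|a_j\|\le9,\qquad\tau_j\le T,\qquad a_j^TP_i\le\tfrac14\quad(i\ne j).\tag{4.6}$$

**Lemma 4.3** There are constants $C_\theta$ and $J_\theta$, depending only on $\theta$, with the following property. If $n\ge2$ and $\mathbb R^n$ contains a $T$-chain of length $J\ge J_\theta$, then
$$N_n(C_\theta TJ)\ge64^J/32.$$
This bound is attained on a function with bounded level sets.

**Proof** We take $J\ge3$. Put $a_J=P_J/\|P_J\|^2$, so that $a_J^TP_i\le1/8$ for $i<J$. For $j<J$, we have $\tau_j\ge\|P_j-P_{j+1}\|/\|P_j\|\ge7$. Define
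$$Q_j=P_j+\frac{P_{j+1}-P_j}{2\tau_j}.$$
This is a convex combination in which $P_{j+1}$ has weight at most $1/14$. Therefore, for $j<J$ and $0\le i\le J$,
$$a_j^TQ_j=\tfrac12,\qquad a_i^TQ_j\le\tfrac13\ \ (i\ne j),\qquad\|Q_j\|\le\|P_J\|/5.\tag{4.7}$$

Let $u=P_J/\|P_J\|$, let $w$ be a unit vector orthogonal to $u$, and put $\gamma=4/\|P_J\|\le1/128$. Let $\chi_i\in\{0,1\}$ be the parity of $i$. Define
$$W_i=\tfrac12P_J-i\gamma u-\chi_i\gamma w,\qquad0\le i\le i_*=\lfloor1/(2\gamma^2)\rfloor.$$
The point $W_i+\chi_i\gamma w$ is a multiple of $P_J$ with coefficient in $[3/8,1/2]$. Hence
$$a_J^TW_i\le\tfrac12,\qquad a_j^TW_i\le\tfrac18+9\gamma<\tfrac13\quad(j<J).\tag{4.8}$$

Put $H=8TJ$, $H_j=H-4Tj$ and $K_j=2(H_j-1)/\theta$. Then $H/2\le H_j\le H$. Since $T\ge7$, the number $H$ is large when $J$ is large. Prescribe the following data.

| Point | Value | Gradient | Tangent function |
|---|---|---|---|
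| $0$ | $0$ | $0$ | $0$ |
| $P_j$ | $H_j$ | $K_ja_j$ | $H_j+K_j(a_j^Tx-1)$ |
| $Q_j$ | $1$ | $4a_j$ | $4a_j^Tx-1$ |
| $W_i$ | $1-i\gamma^2$ | $\gamma(u+(-1)^iw)$ | $\gamma(u+(-1)^iw)^Tx-1-\chi_i\gamma^2$ |

The gradients have norm at most $36H$ at the points $P_j$, and at most $36$ elsewhere. All values except the one at $0$ are at least $1/2$. We verify Formula (3.4) in three cases.

*Case 1: at least one point is among the $P_j$.* Every data point $x\ne P_j$ satisfies $a_j^Tx\le1/2$. So
$$T_{P_j}(x)\le1-(1/\theta-1)(H_j-1).$$
The tangent functions at $0$, $Q_i$ and $W_i$ are at most $3$ at every $P_j$. For large $J$, all gaps in this case are therefore at least $c_\theta H$, with $c_\theta>0$ depending only on $\theta$. The squared gradient differences are at most $(72H)^2$.

*Case 2: the points are $W_i$ and $W_{i'}$.* The gap is $|\chi_i-\chi_{i'}|\gamma^2$, and the squared gradient difference is four times this number.

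*Case 3: all other pairs of distinct points.* The tangent functions at $Q_j$ and $W_i$ are at most $-1$ at $0$. By Formulae (4.7) and (4.8), $T_{Q_j}\le1/3$ at every other $Q_i$ and at every $W_i$. Also, $T_{W_i}(Q_j)\le4\sqrt2/5-1<1/3$. All gaps in this case are thus at least $1/6$, and the squared gradient differences are at most $72^2$.

Lemma 3.3 provides a convex function with minimizer $0$ and with $L$ at most a constant, depending on $\theta$, times $H$. Consider the sequence
$$P_0,\ Q_0,\ P_1,\ Q_1,\ \dots,\ P_J,\ W_0,\ W_1,\ \dots,\ W_{i_*}.$$
Every step is a positive multiple of the negative gradient. We check the conditions under Rule $M_1$.

For $P_j\to Q_j$, and for $P_J\to W_0$ with $j=J$, we have $b_k=K_j/2$. The value falls by $H_j-1=\theta b_k$. Moreover, $g_{k+1}^Tg_k/\|g_k\|^2=4/K_j\le\sigma$ for large $J$.

For $Q_j\to P_{j+1}$, the reference value is $H_j$, and $b_k=4(\tau_j-\frac12)\le4T=H_j-H_{j+1}$. The step increases $f$, so Formula (2.2) holds by Lemma 3.1.

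For $W_i\to W_{i+1}$, we have $b_k=2\gamma^2$, $f_k^r\ge f_k+\gamma^2$ and $f_{k+1}=f_k-\gamma^2$. The two gradients are orthogonal.

Thus the sequence is a run. It has at least $i_*+1\ge\|P_J\|^2/32\ge64^J/32$ steps, with $R=1$ and all values at least $\varepsilon=1/2$. Remark 3.2 makes the level sets bounded. ∎

**Lemma 4.4** Fix $n\ge2$. For every sufficiently small $\eta>0$, the space $\mathbb R^n$ contains a $T$-chain of length $J$ with $T=O(\eta^{-2})$ and $J=\Theta(\eta^{-n})$. The constants depend only on $n$.

**Proof** Take the points $\zeta$ of the grid $\eta\mathbb Z^{n-2}$ in the cube $[0,1/(30\sqrt n)]^{n-2}$. Order them so that consecutive points are grid neighbors. Lift them to the unit vectors $(\zeta,\sqrt{1-\|\zeta\|^2})\in\mathbb R^{n-1}$. For $n=2$, use the single number $1$.

This gives a list of $\Theta(\eta^{2-n})$ unit vectors with positive mutual inner products. Distinct vectors are at distance at least $\eta$. Since $\|\zeta\|\le1/30$, consecutive vectors have squared distance at most $(1+1/899)\eta^2$.

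Traverse the list repeatedly, alternately forward and backward. To sweep number $s=0,1,\dots,\lfloor0.004/\eta^2\rfloor$, assign the radius $0.984-s\eta^2$. We obtain vectors $\xi_j$ and radii $\rho_j\in[0.98,0.984]$ for $1\le j\le J$, where $J=\Theta(\eta^{-n})$. They satisfy
$$0\le\rho_j-\rho_{j+1}\le\eta^2,\qquad\|\xi_{j+1}-\xi_j\|^2\le(1+1/899)\eta^2.$$

Put $\delta=\eta^2/3$ and $v_j=((-1)^j\rho_j\xi_j,\,1)\in\mathbb R^n$. For $1\le j<J$, define
$$\lambda_j=\frac{\|v_j\|^2-\delta}{v_j^Tv_{j+1}},\qquad d_j=v_j-\lambda_jv_{j+1},$$
$$w_j=\rho_j\xi_j+\lambda_j\rho_{j+1}\xi_{j+1},\qquad S_j=\rho_j+\lambda_j\rho_{j+1}.$$
Then $d_j^Tv_j=\delta$, and $\lambda_j=(1+\rho_j^2)/(1-\rho_j^2)+O(\eta^2)$. For small $\eta$, both $\lambda_j$ and $S_j$ lie in $[49,63]$. Also,
$$\|d_j\|\le64\sqrt2<100,\qquad\|w_j\|\le S_j,\qquad w_j^T\xi_j\ge S_j(1-0.51\eta^2).$$
For every $m$,
$$d_j^Tv_m=\delta-\rho_jw_j^T\xi_j+(-1)^{m-j}\rho_mw_j^T\xi_m.\tag{4.9}$$
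If $m-j$ is odd, this is negative, because $w_j^T\xi_m>0$. If $m-j$ is even, it satisfies
$$d_j^Tv_m\le\delta+S_j(\rho_m-\rho_j+0.51\eta^2).\tag{4.10}$$
For even $m-j\ne0$, there are three cases.

*Case 1: $m$ belongs to a later sweep than $j$.* Then $\rho_m\le\rho_j-\eta^2$, and Formula (4.10) gives $d_j^Tv_m<0$.

*Case 2: $m>j$ belongs to the same sweep.* Then $\xi_j,\xi_{j+1},\xi_m$ are distinct and have the same radius $\rho$. Formula (4.9) gives
$$\delta-d_j^Tv_m=\frac{\rho^2}2\Big(\|\xi_j-\xi_m\|^2+\lambda_j\big(\|\xi_{j+1}-\xi_m\|^2-\|\xi_{j+1}-\xi_j\|^2\big)\Big).$$
The right side is at least $\frac12\rho^2(1-63/899)\eta^2>\delta$. So again $d_j^Tv_m<0$.

*Case 3: $m\le j-2$.* Then $\rho_m-\rho_j\le(j-m)\eta^2$, and Formula (4.10) gives
$$d_j^Tv_m\le\delta\big(1+189(j-m+1)\big)\le\tfrac14\,49^{\,j-m}\delta.$$

Now put $r_1=400/\delta$, $r_{j+1}=\lambda_jr_j$ and $P_j=r_jv_j$ for $j\ge1$. Put $P_0=-v_1/\|v_1\|$. Since $1\le\|v_j\|\le\sqrt2$, the norms $\|P_j\|$ grow by a factor of at least $8$ at each index.

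For $1\le j<J$, we have $P_j-P_{j+1}=r_jd_j$ and $(P_j-P_{j+1})^TP_j=r_j^2\delta>0$. Hence
$$a_j=\frac{d_j}{r_j\delta},\qquad\|a_j\|\le\tfrac14,\qquad\tau_j=\frac{\|d_j\|^2}\delta=O(\eta^{-2}).$$
For $m\ge1$ with $m\ne j$, the estimates above give $a_j^TP_m=(r_m/r_j)\,d_j^Tv_m/\delta\le1/4$. The bound on $\|a_j\|$ gives $a_j^TP_0\le1/4$.

Finally, $P_0-P_1=(1+\|P_1\|)P_0$. So $a_0=P_0$ and $\tau_0=1+\|P_1\|=O(\eta^{-2})$. Since $v_1^Tv_m>0$, we have $a_0^TP_m<0$ for all $m\ge1$. Thus Formula (4.6) holds. ∎

**Theorem 4.1** Fix $1/2<\theta<\sigma<1$.

(i) For each $n\ge2$, there are positive constants $c,C$, depending only on $n,\theta,\sigma$, such that for all sufficiently large $\kappa$,
$$c\,\kappa^{n/(n+2)}\le\ln N_n(\kappa)\le C\,\kappa^{n/(n+2)}.$$

(ii) There are positive constants $c,C$, depending only on $\theta,\sigma$, such that for all sufficiently large $\kappa$,
$$c\,\kappa\le\ln\sup_nN_n(\kappa)\le C\,\kappa.$$

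The lower bounds hold on functions with bounded level sets. They also hold under Rule A, for every choice of its parameters, and under Rule $M_\omega$ for every $\omega\ge1$.

**Proof** Let a run under Rule $M_1$ satisfy Formula (4.1). By Formula (3.1), $b_k\ge(1-\sigma)\varepsilon^2/(LD^2)$ for $k<N$. By Formula (2.1),
$$f_{k+2}^r\le f_k^r-\theta\min\{b_k,b_{k+1}\}.$$
Since $f_0\le\kappa\varepsilon/2$, we obtain
$$\Big\lfloor\frac N2\Big\rfloor\le\frac{\kappa^2}{2\theta(1-\sigma)}\Big(\frac DR\Big)^2.$$
Both upper bounds now follow from Lemma 4.2.

For the lower bound in (i), apply Lemma 4.3 to the chain of Lemma 4.4. Here $TJ=O(\eta^{-n-2})$. Take $\eta=A\kappa^{-1/(n+2)}$, with a constant $A$ so large that $C_\theta TJ\le\kappa$. Then $J=\Theta(\kappa^{n/(n+2)})$, and $N_n(\kappa)\ge64^J/32$.

For the lower bound in (ii), let $e_0,\dots,e_J$ be an orthonormal basis of $\mathbb R^{J+1}$, and put $P_j=8^je_j$. Then $a_j=8^{-j}(e_j-8e_{j+1})$ and $\tau_j=65$, so this is a $65$-chain. Apply Lemma 4.3 with $J=\lfloor\kappa/(65C_\theta)\rfloor$.

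The last assertions follow from Lemma 4.3 and Lemma 3.2(i). ∎

## 5 Comparison of the reference values

Table 1 gives the worst-case value of $\min_{k\le N}(f_k-f^*)/(LR^2)$ for Algorithm 2.1 as $N\to\infty$. The second row is Theorem 4.1 solved for the error. In the third row, the entries for $n>3$ follow from Theorem 3.2 by adding unused variables.

**Table 1** Worst-case error of the best iterate, for fixed $1/2<\theta<\sigma<1$

| Reference value | $n=2$ | Fixed $n\ge3$ | All dimensions |
|---|---|---|---|
| Rule $M_0$ (known) | $O(1/N)$ | $O(1/N)$ | $O(1/N)$ |
| Rule $M_1$ | $\Theta((\ln N)^{-2})$ | $\Theta((\ln N)^{-1-2/n})$ | $\Theta(1/\ln N)$ |
| Rule $M_\omega$ with $\omega\ge2$, or Rule A with $\omega,\mu\ge2$ | $\Omega((\ln N)^{-2})$ | $\Theta(1)$ | $\Theta(1)$ |

The experiments of [1] use $\omega=10$ and $\mu=4$, which fall in the last row. For $n=2$ in that row, Theorem 3.1 shows that the error of the best iterate tends to zero on every run, but we have not determined the worst-case rate.

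The examples use stepsizes that the weak Wolfe conditions permit. We do not claim that a particular line search routine selects them, or that a quasi-Newton formula produces the matrices in Remarks 2.1 and 3.3. The results show that any better guarantee in terms of $L$ and $R$ must use more than these acceptance conditions, for example an upper bound on the stepsize.

## References

[1] MO J T, YAN S C, LIU C Y. A nonmonotonic trust region algorithm with line search for unconstrained optimization[J]. Guangxi Sciences, 2006, 13(2): 96-101, 108.

[2] GRIPPO L, LAMPARIELLO F, LUCIDI S. A nonmonotone line search technique for Newton's method[J]. SIAM Journal on Numerical Analysis, 1986, 23(4): 707-716.

[3] DAI Y H, ZHANG H C. Adaptive two-point stepsize gradient algorithm[J]. Numerical Algorithms, 2001, 27: 377-385.

[4] BURACHIK R, GRAÑA DRUMMOND L M, IUSEM A N, SVAITER B F. Full convergence of the steepest descent method with inexact line searches[J]. Optimization, 1995, 32: 137-146.

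[5] DAI Y H. On the nonmonotone line search[J]. Journal of Optimization Theory and Applications, 2002, 112: 315-330.

[6] WANG C, LIU Q, YANG X. Convergence properties of nonmonotone spectral projected gradient methods[J]. Journal of Computational and Applied Mathematics, 2005, 182: 51-66.

[7] HAGER W W, PHAN D T, ZHANG H. Gradient-based methods for sparse recovery[J]. SIAM Journal on Imaging Sciences, 2011, 4: 146-165.

[8] AUSLENDER A, CROUZEIX J P. Well behaved asymptotical convex functions[J]. Annales de l'Institut Henri Poincaré, Analyse Non Linéaire, 1989, 6(suppl.): 101-121.

[9] BOLTE J, PAUWELS E. Curiosities and counterexamples in smooth convex optimization[J]. Mathematical Programming, 2022, 195: 553-603. arXiv:2001.07999.

[10] ASL A, OVERTON M L. Analysis of the gradient method with an Armijo-Wolfe line search on a class of non-smooth convex functions[J]. Optimization Methods and Software, 2020, 35(2): 223-242.

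[11] TAYLOR A B, HENDRICKX J M, GLINEUR F. Smooth strongly convex interpolation and exact worst-case performance of first-order methods[J]. Mathematical Programming, 2017, 161: 307-345.

[12] AZAGRA D, LE GRUYER E, MUDARRA C. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces[J]. Journal of Functional Analysis, 2018, 274: 3003-3032. arXiv:1706.02235.

[13] DUDLEY R M. Metric entropy of some classes of sets with differentiable boundaries[J]. Journal of Approximation Theory, 1974, 10: 227-236.
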